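\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax discrepancy rates for Markov chain quasi-Monte Carlo\\
with and without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick and Rudolf proved that a reversible Markov chain whose asymptotic
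variances are at most $V\|f\|_2^2$ can be driven so that its first $n$ states
have star-discrepancy about $(V/n)^{1/2}$. We determine the best possible bound
for anchored boxes, jointly in $n$ and $V$ and up to a power of $\log n$. It is
$\min\{1,(V/n^2)^{1/3},V/n\}$. Thus equidistribution can begin after about
$\sqrt V$ steps, long before the random chain relaxes. We also remove the
assumption of a spectral gap. If the asymptotic variances are only bounded by
$V\|f\|_p^2$ for some $p\in[2,\infty]$, then the best possible rate is
$n^{-(2p-2)/(3p-4)}$, again up to logarithms and with the optimal dependence on
$V$. In particular, finite asymptotic variance of bounded functions suffices
for the exponent $2/3$. The upper bounds hold for every update function, with
one infinite driver sequence for all $n$, and follow from a theorem for general
test sets.
\end{abstract}

\section{Introduction}

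A Markov chain is simulated by feeding uniform random numbers into an update
function. In Markov chain quasi-Monte Carlo these numbers are replaced by a
deterministic driver sequence, in the hope that the resulting states represent
the stationary distribution $\pi$ more accurately. We ask how much the best
driver sequence can gain.

Chen, Dick and Owen \cite{CDO} proved consistency of the method on continuous
state spaces, and Chen \cite{Ch} obtained rates under strong further
assumptions. Dick, Rudolf and Zhu \cite{DRZ} showed that uniformly ergodic
chains have driver sequences with discrepancy close to $n^{-1/2}$. Dick and
Rudolf \cite{DR} extended this to variance bounding chains, that is, to
reversible chains with a spectral gap. Their main theorem is our starting
point.

Faster rates are known in special situations. If one update can lead from any
state to any other, then every point set is a trajectory \cite[Section~6]{DR}.
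The bound $O(n^{-1}(\log n)^{d-1/2})$ of Aistleitner, Bilyk and Nikolov
\cite{ABN} then applies. Independent samples can be brought close to the rate
$n^{-1}$ by deleting or moving points \cite{DFGR,SV2}. On finite state spaces,
rotor walks \cite{HP} and true self-avoiding walks \cite{DA} achieve $n^{-1}$
and $n^{-1}(\log n)^{1/2}$, with constants that depend on the individual chain.
Here the state space is general, the moves may be local, and the chain enters
the estimates only through a bound on its asymptotic variances.

\subsection{Main results}

Let $K$ be a transition kernel on a Borel set $G\subseteq\R^d$, reversible with
respect to $\pi$. Let $\nu$ be an initial distribution with
$\chi=\|\frac{\rd\nu}{\rd\pi}\|_2<\infty$. Let
$\varphi\colon G\times[0,1]^s\to G$ be an update function of $K$ and
$\psi\colon[0,1]^s\to G$ a generator function of $\nu$. This means that they
are measurable and that $\varphi(x;U)\sim K(x,\cdot)$ and $\psi(U)\sim\nu$ for
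uniform $U$. A driver sequence $u_0,u_1,\ldots\in[0,1]^s$ produces
\begin{equation}\label{eq:drive}
 x_1=\psi(u_0),\qquad x_{i+1}=\varphi(x_i;u_i),\qquad S_n=(x_1,\dots,x_n).
\end{equation}
For a family $\mathscr A$ of Borel test sets, the star-discrepancy is
\[
 D^*_{\mathscr A,\pi}(S_n)=\sup_{A\in\mathscr A}
 \Big|\frac1n\sum_{i=1}^n1_A(x_i)-\pi(A)\Big|.
\]

Suppose that every centered $f\in L_p(\pi)$ has asymptotic variance at most
$V\|f\|_p^2$, where $2\le p\le\infty$ and $V\ge1$. The setting of \cite{DR} is
$p=2$. There one can take $V=(1+\Lambda_0)/(1-\Lambda_0)$, where $\Lambda_0$ is
the positive part of the top of the spectrum on centered functions. The main
theorem of \cite[Section~4.2]{DR} gives, for each $n$ and each $\delta$-cover
$\Gamma_\delta$ of $\mathscr A$, a driver sequence with
\begin{equation}\label{eq:DR}
 D^*_{\mathscr A,\pi}(S_n)\le
 \sqrt{2\log(|\Gamma_\delta|^2\chi)}\,\sqrt{V/n}+\delta .
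\end{equation}

We replace $\sqrt{V/n}$ by
\begin{equation}\label{eq:r}
 r_p(n,V)=
 \begin{cases}
  (V/n^2)^{1/3}, & n\le V^2,\\[2pt]
  V^{-1}(V^2/n)^{(2p-2)/(3p-4)}, & n\ge V^2,
 \end{cases}
\end{equation}
where the last exponent is $2/3$ for $p=\infty$. Theorem~\ref{thm:main}
provides one infinite driver sequence such that, for all $n$ and $\delta$,
\[
 D^*_{\mathscr A,\pi}(S_n)\lesssim
 \tau(\Gamma_\delta)\log(2n|\Gamma_\delta|)\,r_p(n,V)+\delta+\frac{t_\nu}{n},
 \qquad t_\nu=\sqrt V\,\chi^{1-2/p}\log(2\chi).
\]
Here $\lesssim$ hides an absolute constant, and
$\tau(\Gamma_\delta)\le|\Gamma_\delta|^{1/2}$ is the factorization norm of the
cover. A factor of this kind cannot be avoided (Remark~\ref{rem:cube}). For the
family $\mathscr B$ of boxes anchored at $-\infty$ it is polylogarithmic, and
Corollary~\ref{cor:boxes} gives
\begin{equation}\label{eq:boxes}
 D^*_{\mathscr B,\pi}(S_n)\le
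 c_d\Big((\log 2n)^{d+1}\,r_p(n,V)+\frac{t_\nu}{n}\Big),\qquad n\in\N .
\end{equation}
Conversely, let $n$ and $p$ be arbitrary and let $V$ exceed an absolute
constant. Theorem~\ref{thm:lower} gives a chain for which every driver sequence
has $D^*_{\mathscr B,\pi}(S_n)\gtrsim\min\{1,r_p(n,V)\}$. Ignoring logarithms
and the initial distribution, these results have two consequences for boxes.
\begin{itemize}
\item \emph{Optimal dependence on the spectral gap.} Under the assumptions of
\cite{DR}, the worst-case number of steps needed for a small discrepancy
$\varepsilon$ is $\min\{\sqrt V\varepsilon^{-3/2},V\varepsilon^{-1}\}$. The
bound \eqref{eq:DR} requires $V\varepsilon^{-2}$ steps. In the range
$\sqrt V\ll n\le V$, where both \eqref{eq:DR} and a bound of order $V/n$ are
trivial, the discrepancy can already be made small.
\item \emph{Optimal rates without a spectral gap.} For $p>2$ the chain need not
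be variance bounding, and \eqref{eq:DR} does not apply. The optimal exponent of
$n$ is nevertheless at least $2/3$, and it increases to $1$ as $p$ decreases
to $2$.
\end{itemize}

The proof steers a continuous-time path along the edges of the chain. The
accumulated error is the increment of an auxiliary vector whose law is the same
Gaussian at all times. We arrange that few edges are occupied for less than one
unit of time, and then round the occupation times to integers.

Several ideas come from elsewhere. Keeping an auxiliary vector in equilibrium
in order to balance sums is the method of Liu, Sah and Sawhney \cite{LSS} and
of Smirnov and Vershynin \cite{SV1}. Our switching rates are of the type used
in piecewise deterministic samplers \cite{BVD} and in self-repellent walks, see
Eberle and L\"orler \cite{EL}. Square-root accelerations are familiar from
lifted chains \cite{CLP,DHN}. Olesker-Taylor and Zanetti \cite{OZ} showed that
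a small change of the target distribution can remove bottlenecks. The rounding
step uses results of \cite{KRR,LSV}.

\subsection{Outline}

Section~\ref{sec:back} collects the consequences of the variance bound that we
need. Section~\ref{sec:flow} constructs the continuous-time process, and
Section~\ref{sec:rate} turns it into a driver sequence. Boxes and an example
without a spectral gap are treated in Section~\ref{sec:app}. The lower bound is
proved in Section~\ref{sec:lower}.

\section{Background on Markov chains}\label{sec:back}

Let $P$ be the Markov operator of $K$, and let
$\mu(\rd x,\rd y)=\pi(\rd x)K(x,\rd y)$. By reversibility, $\mu$ is symmetric.
Norms of functions on $G$ refer to $\pi$, norms of functions on $G^2$ refer to
$\mu$, and $|\cdot|$ is the Euclidean norm on vectors. We write
$\pi(g)=\int g\,\rd\pi$ and $\nabla g(x,y)=g(x)-g(y)$, so that
$\ip{g}{(I-P)g}=\frac12\|\nabla g\|_2^2$.

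Let $f\in L_2$ be centered, with spectral measure $E_f$, and let $(X_i)$ be the
stationary chain. The asymptotic variance of $f$ is
\[
 \var(f)=\lim_{n\to\infty}\frac1n\,\E\Big(\sum_{i=1}^nf(X_i)\Big)^2
 =\int\frac{1+\lambda}{1-\lambda}\,E_f(\rd\lambda)\in[0,\infty],
\]
see \cite{KV,RR}.

\begin{definition}[$L_p$-variance bounding]
Let $2\le p\le\infty$ and $V\ge1$. We call $K$ \emph{$L_p$-variance bounding
with constant $V$} if $\var(f)\le V\|f\|_p^2$ for all centered $f\in L_p$.
\end{definition}

The case $p=2$ is the notion of Roberts and Rosenthal \cite{RR}, and the
condition weakens as $p$ grows. By the uniform boundedness principle, it holds
for $p=\infty$ and some $V$ exactly when all bounded centered functions have
finite asymptotic variance. Until the end of Section~\ref{sec:rate} we assume
that $K$ is $L_p$-variance bounding with constant $V$.

\begin{lemma}\label{lem:sob}
If $g\ge0$ is bounded and $\pi(g>0)\le1/2$, then
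\[
 \pi(g)\le3\sqrt V\,\pi(g>0)^{1/p}\,\|\nabla g\|_2 .
\]
\end{lemma}

\begin{proof}
For centered $f\in L_p$ we have
$\|(I-P)^{-1/2}f\|_2^2=\frac12(\var(f)+\|f\|_2^2)\le V\|f\|_p^2$. Hence
$\ip fg\le\sqrt{V/2}\,\|f\|_p\|\nabla g\|_2$. Take $A=\{g>0\}$ and
$f=1_A-\pi(A)$. Then $\ip fg\ge\pi(g)/2$ and $\|f\|_p\le2\pi(A)^{1/p}$.
\end{proof}

An \emph{edge} is an unordered pair $\{x,y\}$ of states, possibly with $x=y$.
We also write $\mu$ for the law it induces on edges. An edge is
\emph{admissible} if $y\in\varphi(x;[0,1]^s)$ and $x\in\varphi(y;[0,1]^s)$. A
\emph{walk} of length $\ell$ is a sequence $y_0,\dots,y_\ell$ whose consecutive
pairs are admissible edges. Every walk can be produced from $y_0$ by suitable
driver points.

\begin{lemma}\label{lem:adm}
$\mu$-almost every edge is admissible.
\end{lemma}

\begin{proof}
The range of $(x,u)\mapsto(x,\varphi(x;u))$ is analytic and hence
$\mu$-measurable. It has full measure, because $\mu$ is the image of
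$\pi(\rd x)\,\rd u$ under this map. By symmetry, its reflection has full
measure as well.
\end{proof}

The initial distribution enters only through the next lemma. Its proof is the
usual argument on the growth of neighborhoods, cf.\ \cite{AM}.

\begin{lemma}\label{lem:start}
Let $B\subseteq G$ be a Borel set with $\pi(B)\ge1/2$. Then some driver
sequence gives $x_t\in B$ for some $t\lesssim t_\nu$.
\end{lemma}

\begin{proof}
Put $B_0=B$ and $B_{t+1}=B_t\cup\{x\colon K(x,B_t)>0\}$. From every point of
$B_t$, at most $t$ suitable updates lead to $B$. Let
$h(x)=\inf\{t\colon x\in B_t\}$ and $q_t=\pi(h>t)\le1/2$. For $\mu$-almost all
$(x,y)$ we have $h(x)\le h(y)+1$ and, by symmetry, $h(y)\le h(x)+1$.

Let $R=\lceil9\sqrt V\chi^{1-2/p}\rceil$ and $g=\min\{(h-t)_+,R\}$. Then
$\|\nabla g\|_2^2\le2q_t$, so Lemma~\ref{lem:sob} yields
\[
 Rq_{t+R}\le3\sqrt{2V}\,q_t^{1/2+1/p}.
\]
Thus $q_{t+R}\le q_t/2$ whenever $q_t\ge\chi^{-2}$. It follows that
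$q_t<\chi^{-2}$ for $t=R\lceil2\log_2\chi\rceil$. For this $t$ we have
$\nu(G\setminus B_t)\le\chi\sqrt{q_t}<1$, so $\psi(u_0)\in B_t$ for some $u_0$.
\end{proof}

\section{On flows and holding times}\label{sec:flow}

Fix $n\in\N$, and write $r=r_p(n,V)$ and $m=\min\{1,r^2n\}$. From \eqref{eq:r}
we get $m=1$ for $n\le V^2$, and $m=(V^2/n)^{p/(3p-4)}$ otherwise. In both
cases
\begin{equation}\label{eq:m}
 Vm^{2/p}=r^3n^2 .
\end{equation}
Moreover $r$ is decreasing in $n$, while $nr$ is nondecreasing and at least
$1$. These facts also hold for real $n\ge1$.

The rate $r$ arises from the following inequality, which combines a Cheeger
inequality with a Poincar\'e inequality.

\begin{lemma}\label{lem:mixed}
For every $N\in\N$ and every bounded measurable $g\colon G\to\R^N$,
\[
 \|g-\pi(g)\|_1\le18\,nr\,\big(\|\nabla g\|_1+\sqrt r\,\|\nabla g\|_2\big).
\]
\end{lemma}

\begin{proof}
First let $g$ be real-valued with median $0$. Put
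$t=\inf\{u\ge0\colon\pi(g>u)\le m\}$. By Lemma~\ref{lem:sob} and \eqref{eq:m},
\[
 \pi\big((g-t)_+\big)\le3\sqrt V\,m^{1/p}\|\nabla g\|_2
 =3nr^{3/2}\|\nabla g\|_2 .
\]
If $0\le u<t$, then $A=\{g>u\}$ satisfies $m<\pi(A)\le1/2$. In particular
$m=r^2n$. Lemma~\ref{lem:sob} gives $\pi(A)^{2-2/p}\le9V\|\nabla1_A\|_1$, and
therefore
\[
 \pi(A)\le9Vm^{2/p-1}\|\nabla1_A\|_1=9nr\,\|\nabla1_A\|_1 .
\]
Integrating over $u$ and adding the two estimates, we obtain
$\pi(g_+)\le9nr\|\nabla g_+\|_1+3nr^{3/2}\|\nabla g\|_2$. The same holds for
$g_-$. Since $|\nabla g_+|+|\nabla g_-|=|\nabla g|$,
\[
 \|g-\pi(g)\|_1\le2\|g\|_1\le18nr\|\nabla g\|_1+12nr^{3/2}\|\nabla g\|_2 .
\]
The two outer expressions do not change when a constant is added to $g$.

For vector-valued $g$, apply this to $\ip g\zeta$ with a standard Gaussian
vector $\zeta$, and take expectations. The claim follows from
$\E|\ip a\zeta|=|a|\,\E|\zeta_1|$, from $\E|\zeta_1|\ge2/3$, and from
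$\E\|\nabla\ip g\zeta\|_2\le\|\nabla g\|_2$.
\end{proof}

For the rest of this section, let $v\colon G\to\R^N$ be measurable with
$|v|\le1$, and put
\[
 F(x,y)=\tfrac12\big(v(x)+v(y)\big)-\pi(v).
\]
This is a function of the edge $\{x,y\}$, and $|F|\le2$. By duality,
Lemma~\ref{lem:mixed} produces a flow.

\begin{lemma}\label{lem:flow}
There is a measurable $J=J_0+J_1\colon G^2\to\R^N$ with
$\|J_0\|_\infty\le74nr$ and $\|J_1\|_2\le72nr^{3/2}$, such that
\begin{equation}\label{eq:flow}
 J(x,y)+J(y,x)=2F(x,y),\qquad
 \int J(x,y)\,K(x,\rd y)=0\quad\text{for $\pi$-almost all $x$}.
\end{equation}
\end{lemma}

\begin{proof}
The function $f(x)=\int F(x,y)K(x,\rd y)$ is centered and bounded by $2$. By
Lemma~\ref{lem:mixed}, the map
$(\nabla g,\nabla g)\mapsto\int\ip fg\,\rd\pi$, for bounded $g$, is a well
defined linear functional on a subspace of
$L_1(\mu;\R^N)\times L_2(\mu;\R^N)$. It is dominated by the norm
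$(h_0,h_1)\mapsto36nr(\|h_0\|_1+\sqrt r\,\|h_1\|_2)$. The Hahn--Banach theorem
gives $j_0,j_1$ with $\|j_0\|_\infty\le36nr$, $\|j_1\|_2\le36nr^{3/2}$ and
\[
 \int\ip fg\,\rd\pi=\int\ip{j_0+j_1}{\nabla g}\,\rd\mu
 \qquad\text{for all bounded $g$}.
\]
Let $\tilde\jmath_i(x,y)=j_i(x,y)-j_i(y,x)$. As $\mu$ is symmetric, the last
identity says that
$\int(\tilde\jmath_0+\tilde\jmath_1)(x,y)K(x,\rd y)=f(x)$ almost everywhere.
Take $J_0=F-\tilde\jmath_0$ and $J_1=-\tilde\jmath_1$.
\end{proof}

Let $\rho$ be the density of $\mathcal N(0,\sigma^2I)$ on $\R^N$, where
$\sigma\ge2$ will be chosen below. Write $\partial_a\rho$ for its derivative in
the direction $a\in\R^N$. With $t_\pm=\max\{\pm t,0\}$, define
\[
 \alpha(x,y,z)=\big(\partial_{J(x,y)}\rho(z)\big)_++\frac{\rho(z)}8,
 \qquad
 \beta(x,y,z)=\big(\partial_{J(x,y)}\rho(z)\big)_-+\frac{\rho(z)}8 .
\]
These will be the intensities of entering and of leaving the edge $\{x,y\}$
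through $x$, while the auxiliary vector is at $z$. Let
$\bar\alpha(x,y,z)=\frac12(\alpha(x,y,z)+\alpha(y,x,z))$, and define
$\bar\beta$ in the same way. By \eqref{eq:flow},
\begin{equation}\label{eq:balance}
 \bar\alpha-\bar\beta=\partial_F\rho,\qquad
 \int\alpha(x,y,z)\,K(x,\rd y)=\int\beta(x,y,z)\,K(x,\rd y),
\end{equation}
where the second identity holds for almost all $x$ and all $z$. Call $(x,y,z)$
\emph{good} if
\[
 \bar\alpha(x,y,z)\le\tfrac12\,\rho\big(z+tF(x,y)\big)
 \qquad\text{for all }t\in[0,1].
\]

\begin{lemma}[Holding times]\label{lem:hold}
There is a measurable $T\colon G^2\times\R^N\to(0,\infty)$, symmetric in
$(x,y)$, such that $T\ge1$ at all good points. It can be chosen so that, for
each fixed $(x,y)$ and each measurable $h\ge0$ on $\R^N$,
\begin{align}
 \int h(z+TF)\,\bar\alpha\,\rd z&=\int h\,\bar\beta\,\rd z,\label{eq:exit}\\
 \int\Big(\int_0^Th(z+tF)\,\rd t\Big)\bar\alpha\,\rd z&=\int h\,\rho\,\rd z .
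 \label{eq:occ}
\end{align}
\end{lemma}

\begin{proof}
If $F(x,y)=0$, then $\bar\alpha=\bar\beta$, and $T=\rho/\bar\alpha$ has the
required properties.

Otherwise, by Fubini's theorem, it suffices to work on one line
$\{z_0+tF\colon t\in\R\}$. We regard all functions as functions of $t$. Let
$\mathsf A(t)=\int_{-\infty}^t\bar\alpha$ and
$\mathsf B(t)=\int_{-\infty}^t\bar\beta$. These are continuous, bounded and
strictly increasing. By \eqref{eq:balance}, $\mathsf A-\mathsf B=\rho$, so they
have the same limit at $+\infty$.

Put $t^*=t+1$ if $t$ is good, and $t^*=t$ otherwise. The image of
$\bar\alpha(t)\,\rd t$ under $t\mapsto t^*$ has the continuous distribution
function
\[
 \mathsf A^*(u)=\mathsf A(u)-\int_{u-1}^u\bar\alpha(t)\,
 1_{\{t\text{ good}\}}\,\rd t
 \ \ge\ \mathsf A(u)-\frac{\rho(u)}2\ >\ \mathsf B(u).
\]
Hence $t'=\mathsf B^{-1}(\mathsf A^*(t^*))$ satisfies $t'>t^*$, and
$t\mapsto t'$ maps $\bar\alpha\,\rd t$ to $\bar\beta\,\rd t$. Define $T=t'-t$.
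Then $T>0$, $T\ge1$ at good points, and \eqref{eq:exit} holds. For every $u$,
the set $\{t\colon t\le u<t'\}$ has $\bar\alpha$-mass
$\mathsf A(u)-\mathsf B(u)=\rho(u)$. This proves \eqref{eq:occ}. The formula
for $T$ is jointly measurable, is symmetric in $(x,y)$, and does not depend on
the choice of $z_0$ on the line.
\end{proof}

\begin{proposition}\label{prop:process}
Let $L\ge\log(4n)$. There are $\sigma\lesssim nr\sqrt L$ and a stationary
process $(e_t,z_t)_{t\in\R}$ with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, the time axis is divided into a locally finite
sequence of intervals, called visits. During a visit, $e_t$ is a fixed
admissible edge. One endpoint is marked as its entrance and one, possibly the
same, as its exit. The exit of each visit is the entrance of the next.
\item[(b)] We have $e_t\sim\mu$, $z_t\sim\mathcal N(0,\sigma^2I)$ and
$z_t-z_0=\int_0^tF(e_u)\,\rd u$.
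\item[(c)] The expected number of visits that begin in $(0,n]$ and have
duration less than $1$ is at most $nr/L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\sigma=c\,nr\sqrt L$ with a large absolute constant $c\ge2$. Consider the
finite measure $\M=\alpha\,\rd\mu\,\rd z$ on $G^2\times\R^N$, and the following
transition from $(x,y,z)$ to $(x',y',z')$.
\begin{enumerate}
\item Put $z'=z+T(x,y,z)F(x,y)$.
\item Choose $(x',w)$ from $(x,y)$ and $(y,x)$, with probabilities proportional
to $\beta(x,y,z')$ and $\beta(y,x,z')$.
\item Draw $y'$ from the law proportional to $\alpha(x',y',z')K(x',\rd y')$.
\end{enumerate}
We claim that this transition preserves $\M$. Its law depends on $(x,y)$ only
through the edge $\{x,y\}$, so we may start from $\bar\alpha\,\rd\mu\,\rd z$
instead. By \eqref{eq:exit}, step~1 turns this measure into
$\bar\beta\,\rd\mu\,\rd z$. After step~2, the triple $(x',w,z')$ is distributed
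according to $\beta\,\rd\mu\,\rd z$. By \eqref{eq:balance}, its
$(x',z')$-marginal equals that of $\M$. Step~3 supplies the conditional law of
$y'$ under $\M$, which proves the claim.

Let $\omega=(\omega_i)_{i\in\mathbb Z}$ be the corresponding two-sided
stationary chain. We write $\M$ for its finite path measure too. Assign to
$\omega_i=(x,y,z)$ a visit of duration $T(\omega_i)$ to the edge $\{x,y\}$,
with entrance $x$ and exit $x'$. During this visit, the auxiliary vector moves
from $z$ to $z'$ with velocity $F(x,y)$. The durations are positive and
stationary, so their sums diverge in both directions. Together with
Lemma~\ref{lem:adm}, this gives (a).

By \eqref{eq:occ}, $\int T\,\rd\M=1$. Choose $(\omega,u)$ from the probability
measure $1_{\{0\le u<T(\omega_0)\}}\,\M(\rd\omega)\,\rd u$, and let visit $0$
begin at time $-u$. This is the standard Palm inversion, see
\cite[Chapter~11]{Ka}. The resulting process is stationary, and visits with
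$\omega_i$ in a given set $S$ begin at mean rate $\M(S)$. By \eqref{eq:occ},
the law of $(e_0,z_0)$ is $\mu\otimes\rho\,\rd z$. This gives (b).

For (c) we must show that $\M(T<1)\le r/L$. Put
\[
 W=\frac{|\ip{J(x,y)}z|+|\ip{J(y,x)}z|}{2\sigma^2}.
\]
Then $\bar\alpha\le(W+\frac18)\rho$, and $|\ip Fz|\le\sigma^2W$ by
\eqref{eq:flow}. If $W\le1/8$, then $\bar\alpha\le\rho/4$ and, for
$t\in[0,1]$,
\[
 \frac{\rho(z+tF)}{\rho(z)}\ge\exp\Big(-\frac18-\frac2{\sigma^2}\Big)
 \ge\frac12 .
\]
So every point with $W\le1/8$ is good. Let $\xi_i=|\ip{J_i(x,y)}z|/\sigma^2$.
Then $W$ is at most twice the largest of $\xi_0$, $\xi_1$ and their two copies
with $x$ and $y$ exchanged. With expectations under $\mu\otimes\rho\,\rd z$, we
get
\[
 \M(T<1)\le2\,\E\big[W1_{\{W>1/8\}}\big]
 \le8\sum_{i=0}^1\E\big[\xi_i1_{\{\xi_i>1/16\}}\big].
\]
Given $(x,y)$, the variable $\xi_0$ is the modulus of a centered Gaussian with
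standard deviation at most $74/(c\sqrt L)$. For large $c$, the expectation with
$i=0$ is therefore at most $e^{-2L}/16\le1/(16nL)\le r/(16L)$. The expectation
with $i=1$ is at most
\[
 16\,\E\xi_1^2=\frac{16\|J_1\|_2^2}{\sigma^2}\le\frac{16\cdot72^2\,r}{c^2L},
\]
which is also at most $r/(16L)$ for large $c$.
\end{proof}

\section{Rate of convergence}\label{sec:rate}

\subsection{Useful tools: delta-covers and rounding}

\begin{definition}
A finite family $\Gamma$ of Borel subsets of $G$ is a \emph{$\delta$-cover} of
$\mathscr A$ if each $A\in\mathscr A$ satisfies $C\subseteq A\subseteq D$ for
some $C,D\in\Gamma$ with $\pi(D\setminus C)\le\delta$. We always include
$\emptyset$ and $G$ in $\Gamma$.

The \emph{factorization norm} $\tau(\Gamma)$ is the least $\tau$ for which
there are $N\in\N$, a measurable $v\colon G\to\R^N$ and vectors
$\theta_C\in\R^N$ with
\begin{equation}\label{eq:fact}
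 1_C(x)=\ip{\theta_C}{v(x)},\qquad|v(x)|\le1,\qquad|\theta_C|\le\tau
 \qquad(x\in G,\ C\in\Gamma).
\end{equation}
\end{definition}

This is the $\gamma_2$-norm of the incidence matrix of $\Gamma$. For its role
in discrepancy theory see \cite{MNT}. We have $\tau(\Gamma)\ge1$, and the
choice $v=|\Gamma|^{-1/2}(1_C)_{C\in\Gamma}$ shows that
$\tau(\Gamma)\le|\Gamma|^{1/2}$.

We use the following theorem of Kulkarni, Reis and Rothvoss.

\begin{proposition}[{\cite[Theorem~1]{KRR}}]\label{prop:KRR}
For any $v_1,\dots,v_k\in\R^N$ with $|v_i|\le1$, there are random signs
$\epsilon_1,\dots,\epsilon_k$ such that
$\E\exp\big(\ip\theta{\sum_{i\le t}\epsilon_iv_i}^2/100\big)\le2$ for all
$t\le k$ and all unit vectors $\theta$.
\end{proposition}

\begin{lemma}\label{lem:round}
Let $|\theta_C|\le\tau$ for $C\in\Gamma$, and let $L=\log(2n|\Gamma|)$. Let
$k\le n$, $|v_i|\le1$ and $w_i\in[0,1]$ for $i\le k$. Then there are
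$w_i'\in\{0,1\}$ with
\[
 \Big|\sum_{i\le t}(w_i'-w_i)\ip{\theta_C}{v_i}\Big|\le20\tau\sqrt L
 \qquad(t\le k,\ C\in\Gamma).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:KRR} and a union bound, every subsequence of $(v_i)$
has a signing whose partial sums have inner product at most $20\tau\sqrt L$ in
modulus with each $\theta_C$. We now round digit by digit, as in \cite{LSV}. If
all $w_i$ are multiples of $2^{-j}$, add $\pm2^{-j}$ to the odd multiples
according to such a signing. This gives multiples of $2^{1-j}$ in $[0,1]$, at
the cost $2^{-j}\cdot20\tau\sqrt L$. Summing over $j$ proves the claim for
dyadic $w_i$. The general case follows by approximation, since $\{0,1\}^k$ is
finite.
\end{proof}

\subsection{Discrepancy bounds}

For a walk $y=(y_0,\dots,y_\ell)$, let
\[
 \Delta_{\mathscr A}(y)=\max_{t\le\ell}\ \sup_{A\in\mathscr A}
 \Big|\sum_{i=1}^t\big(1_A(y_i)-\pi(A)\big)\Big|.
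\]
This quantity is subadditive under concatenation of walks. If $\Gamma$ is a
$\delta$-cover, then $\Delta_{\mathscr A}(y)\le\Delta_\Gamma(y)+\delta\ell$. We
first treat a finite time horizon.

\begin{lemma}\label{lem:block}
Let $n\in\N$, let $\Gamma$ be a $\delta$-cover of $\mathscr A$ with
$\delta\le1$, and put
\[
 L=\log(2n|\Gamma|),\qquad b=n\big(\tau(\Gamma)\,L\,r_p(n,V)+\delta\big).
\]
There are random edges $e,e'$, each with law $\mu$, such that the following
holds with probability at least $1-1/(10L^2)$. From either endpoint of $e$
there is a walk $y$ to an endpoint of $e'$, of length at least $n-c_1b$, with
$\Delta_{\mathscr A}(y)\le c_1b$. Here $c_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $\tau=\tau(\Gamma)$ and $r=r_p(n,V)$. Apply
Proposition~\ref{prop:process} with $v$ from \eqref{eq:fact}, and put $e=e_0$
and $e'=e_n$. Note that
\begin{equation}\label{eq:FC}
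 \ip{\theta_C}{F(x,y)}=\tfrac12\big(1_C(x)+1_C(y)\big)-\pi(C)\in[-1,1].
\end{equation}
Thus $t\mapsto\ip{\theta_C}{z_t}$ is $1$-Lipschitz. Each of its values is a
centered Gaussian with variance at most $\tau^2\sigma^2$. There are at most
$e^L$ pairs $(C,t)$ with $t\in\{0,\dots,n\}$. By a union bound, with
probability at least $1-1/(20L^2)$,
\begin{equation}\label{eq:zbound}
 \max_{C\in\Gamma}\ \sup_{0\le t\le n}|\ip{\theta_C}{z_t-z_0}|
 \lesssim\tau\sigma\sqrt L\lesssim\tau Lnr .
\end{equation}

Intersect the visits with $[0,n]$, and let $T_1,\dots,T_I$ be the resulting
durations. Call visit $i$ \emph{short} if $T_i<1$. By part (c) of
Proposition~\ref{prop:process} and Markov's inequality, with probability at
least $1-1/(20L^2)$ there are at most $20Lnr+2$ short visits. Fix an outcome
for which this and \eqref{eq:zbound} hold. Declare either endpoint of $e$ to be
the entrance of the first visit.

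We replace visit $i$ by $k_i\ge0$ back-and-forth traversals of its edge. The
traversals join up to a walk if $k_i$ is even when entrance and exit coincide,
and odd otherwise. For a short visit, take $k_i\in\{0,1\}$ of the required
parity. There are at most $n$ other visits. For these, write $T_i=k_i^-+2w_i$,
where $k_i^-\ge0$ is an integer of the required parity and $w_i\in[0,1)$. This
is possible because $T_i\ge1$. Let $v_i$ be the average of $v$ over the two
endpoints of the edge, and put $k_i=k_i^-+2w_i'$ with $w_i'$ from
Lemma~\ref{lem:round}. Since $0\le\ip{\theta_C}{v_i}\le1$, each short visit
causes an error of at most $1$. Hence
\begin{equation}\label{eq:rounded}
 \Big|\sum_{i\le j}(k_i-T_i)\ip{\theta_C}{v_i}\Big|
 \le40\tau\sqrt L+20Lnr+2\lesssim\tau Lnr
 \qquad(j\le I,\ C\in\Gamma).
\end{equation}

Let $y$ be the resulting walk and $\ell=\sum_ik_i$ its length. Taking $C=G$ in
\eqref{eq:rounded} gives $|\ell-n|\lesssim\tau Lnr$. Now consider the sums
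$\sum_{i=1}^t\ip{\theta_C}{F(y_{i-1},y_i)}$. At the end of each visit they are
$\lesssim\tau Lnr$ in modulus. This follows from part (b) of
Proposition~\ref{prop:process}, from \eqref{eq:zbound}, and from
\eqref{eq:rounded} applied to $C$ and to $G$. Within a visit the sums are
affine in $t$, so the same bound holds for all $t\le\ell$. By \eqref{eq:FC},
they differ from $\sum_{i=1}^t(1_C(y_i)-\pi(C))$ by at most $1/2$. Therefore
$\Delta_\Gamma(y)\lesssim\tau Lnr$, and so $\Delta_{\mathscr A}(y)\lesssim b$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ be reversible with respect to $\pi$ and $L_p$-variance bounding with
constant $V$, where $2\le p\le\infty$. Let
$\chi=\|\frac{\rd\nu}{\rd\pi}\|_2<\infty$. For each $\delta\in(0,1]$, let
$\Gamma_\delta$ be a $\delta$-cover of $\mathscr A$.

Then, for every update function of $K$ and every generator function of $\nu$,
there is an infinite driver sequence such that the states \eqref{eq:drive}
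satisfy
\[
 D^*_{\mathscr A,\pi}(S_n)\le c\Big(
 \tau(\Gamma_\delta)\log(2n|\Gamma_\delta|)\,r_p(n,V)+\delta
 +\frac{\sqrt V\,\chi^{1-2/p}\log(2\chi)}{n}\Big)
\]
for all $n\in\N$ and all $\delta\in(0,1]$. The constant $c$ is absolute.
\end{theorem}

\begin{proof}
Put
\[
 b(n)=n\inf_{0<\delta\le1}
 \big(\tau(\Gamma_\delta)\log(2n|\Gamma_\delta|)\,r_p(n,V)+\delta\big).
\]
This function is nondecreasing, tends to infinity, and satisfies
$b(2n)\le4b(n)$. For each $j\in\mathbb Z$, select the largest power of two $n$
with $2^{j-1}<b(n)\le2^j$, if there is one. List the selected numbers as
$n_1<n_2<\cdots$. Given $n\in\N$, let $n'$ be the power of two in $[n,2n)$, and
let $n_k$ be the number selected for the range that contains $b(n')$. Then
\begin{equation}\label{eq:sum}
 n_k\ge n,\qquad\sum_{i\le k}b(n_i)\le4b(n')\le16b(n).
\end{equation}

Apply Lemma~\ref{lem:block} to each $n_k$, with a cover for which
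$b\le2b(n_k)$. This gives random edges $e_k,e_k'$. All of them have law $\mu$.
Using regular conditional distributions, we can therefore realize all the
constructions on one probability space with $e_{k+1}=e_k'$. The $n_k$ are
distinct powers of two, so the probability that some construction fails is at
most
\[
 \frac1{10}\sum_{i\ge1}\frac1{(i\log2)^2}<\frac12 .
\]
If none fails, the walks can be concatenated, starting from either endpoint of
$e_1$. If the concatenation is finite, extend it by arbitrary updates. A
uniformly chosen endpoint of $e_1$ has law $\pi$. Conditioning on it, we find a
Borel set $B$ with $\pi(B)\ge1/2$ such that a successful concatenation starts
at every point of $B$.

Drive the chain into $B$ by Lemma~\ref{lem:start}, and then follow such a
concatenation. Let $n$ and $k$ be as in \eqref{eq:sum}. The $k$th walk has
length at least $n-2c_1b(n_k)$. So $S_n$ consists of $\lesssim t_\nu$ initial
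states, an initial segment of the first $k$ walks, and at most $2c_1b(n_k)$
further states. By subadditivity and \eqref{eq:sum},
\[
 nD^*_{\mathscr A,\pi}(S_n)\lesssim t_\nu+\sum_{i\le k}b(n_i)
 \lesssim t_\nu+b(n).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:cube}
The factor $\tau(\Gamma_\delta)$ cannot be replaced by a power of
$\log|\Gamma_\delta|$. Consider the chain on $\{0,1\}^N$, $N\ge3$, that flips a
uniformly chosen coordinate. It is $L_2$-variance bounding with $V=N-1$. Take
$\nu=\pi$ and the $N$ test sets on which a given coordinate equals $1$. Along
any trajectory with $n=N$ states some coordinate is constant. The discrepancy
is therefore $1/2$, although $r_2(n,V)\le N^{-1/3}$. For covers with a large
factorization norm, \eqref{eq:DR} can be the smaller of the two bounds.
\end{remark}

\section{Application}\label{sec:app}

\subsection{Delta-covers of boxes}

Let $\mathscr B=\{G\cap\prod_{i=1}^d(-\infty,a_i)\colon a\in\R^d\}$. The
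following construction by quantiles and dyadic intervals is standard. It needs
neither a density of $\pi$ nor boundedness of $G$.

\begin{lemma}\label{lem:cover}
For every $k\in\N$ there is a $(d/k)$-cover $\Gamma$ of $\mathscr B$ with
$|\Gamma|\le(2k)^d$ and $\tau(\Gamma)\le(\log_28k)^d$.
\end{lemma}

\begin{proof}
Fix a coordinate, with marginal distribution function $H$. Put
$t_j=\inf\{t\colon H(t)\ge j/k\}$ for $0<j<k$. The sets $\emptyset$, $\R$,
$(-\infty,t_j)$ and $(-\infty,t_j]$ form a nested family with at most $2k$
members. Every open half-line $(-\infty,a)$ lies between two members whose
marginal measures differ by at most $1/k$. Products of such sets, intersected
with $G$, form a $(d/k)$-cover.

The nested family cuts $\R$ into fewer than $2k$ consecutive cells. Group these
into dyadic blocks on $h\le\log_28k$ levels. Each point lies in $h$ blocks, and
each member of the family is a disjoint union of at most $h$ blocks. Taking for
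$v$ the vector of block indicators divided by $\sqrt h$ gives \eqref{eq:fact}
in one coordinate, with $\tau=h$. Tensor products give the bound in $d$
coordinates.
\end{proof}

\begin{corollary}\label{cor:boxes}
Let $K$ and $\nu$ be as in Theorem~\ref{thm:main}. For every update function
and every generator function, there is an infinite driver sequence that
satisfies \eqref{eq:boxes}, with $c_d$ depending only on $d$. In particular, if
$K$ is variance bounding and $V=(1+\Lambda_0)/(1-\Lambda_0)$, then for all
$n\in\N$
\[
 D^*_{\mathscr B,\pi}(S_n)\le c_d\bigg((\log2n)^{d+1}
 \min\Big\{\Big(\frac V{n^2}\Big)^{1/3},\frac Vn\Big\}
 +\frac{\sqrt V\log(2\chi)}n\bigg).
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, let $\Gamma_\delta$ be the cover from
Lemma~\ref{lem:cover} with $k=\lceil d/\delta\rceil$. For the $n$th bound,
take $\delta=1/n\le r_p(n,V)$.
\end{proof}

By the Koksma--Hlawka inequality in \cite[Section~5.2]{DR}, the same estimates
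hold for the integration error $|\frac1n\sum_{i\le n}f(x_i)-\pi(f)|$, uniformly
over the unit ball of the space $H_1$ defined there.

\subsection{Independent Metropolis sampler}

Consider the Metropolis--Hastings algorithm with independent proposals from a
distribution $q$ equivalent to $\pi$. Let $w=\rd\pi/\rd q$. Then
\[
 \|\nabla g\|_2^2=\iint\frac{(g(x)-g(y))^2}{\max\{w(x),w(y)\}}\,
 \pi(\rd x)\,\pi(\rd y).
\]
If $w$ is essentially unbounded, the functions $g=1_{\{w>t\}}$ show that there
is no spectral gap. So \eqref{eq:DR} is not available. For our estimate, a
moment of $w$ is enough.

\begin{corollary}
Let $w\in L_\kappa(\pi)$ for some $1\le\kappa<\infty$, and let $\chi<\infty$.
For every update function of this sampler and every generator function of
$\nu$, there is a driver sequence with
\[
 D^*_{\mathscr B,\pi}(S_n)
 =O\big(n^{-(\kappa+1)/(\kappa+2)}(\log n)^{d+1}\big).
\]
\end{corollary}

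\begin{proof}
Define $p$ by $2/p+1/\kappa=1$. For centered $f\in L_p$ and $g\in L_2$, we have
$\ip fg=\iint f(x)(g(x)-g(y))\,\pi(\rd x)\pi(\rd y)$. The inequalities of
Cauchy--Schwarz and H\"older give
\[
 \ip fg^2\le\|\nabla g\|_2^2\iint f(x)^2\big(w(x)+w(y)\big)\,
 \pi(\rd x)\pi(\rd y)
 \le4\|w\|_\kappa\|f\|_p^2\,\ip g{(I-P)g}.
\]
Take $g=((1+t)I-P)^{-1}f$ with $t>0$. Then $\ip g{(I-P)g}\le\ip fg$, so
$\ip fg\le4\|w\|_\kappa\|f\|_p^2$. Letting $t\downarrow0$ gives
$\var(f)\le8\|w\|_\kappa\|f\|_p^2$. Now apply Corollary~\ref{cor:boxes}, noting
that $(2p-2)/(3p-4)=(\kappa+1)/(\kappa+2)$.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

The following chain consists of many sticky states, joined by long paths of
small stationary mass. A trajectory must visit many of the sticky states, and
in doing so it spends too much time on the paths.

\begin{theorem}\label{thm:lower}
Let $d,n\in\N$, $2\le p\le\infty$ and $V\ge12^3$. There are a finite set
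$G\subset\R^d$, a reversible kernel on $G$ that is $L_p$-variance bounding with
constant $V$, and an update function, such that
\[
 D^*_{\mathscr B,\pi}(S_n)\ge12^{-6}\min\{1,r_p(n,V)\}
\]
for every initial state and every driver sequence.
\end{theorem}

\begin{proof}
Choose a real $n'\ge n$ with $r:=r_p(n',V)=\min\{r_p(n,V),12^{-3}\}$, and let
$m=\min\{1,r^2n'\}$. We have $r/m\le12^{-3}$. This is clear if $m=1$, and
otherwise $r/m=1/(n'r)\le1/V$. Put
\[
 \varepsilon=12^{-3}r,\qquad h=12^{-5}m,\qquad
 \ell=\lceil2r^2n'/m\rceil,\qquad M=\lceil1/\varepsilon\rceil .
\]
Then $2\le\ell\le3r^2n'/m$. Using \eqref{eq:m} for $n'$, we obtain
\begin{equation}\label{eq:par}
 h\ge12\varepsilon,\qquad h\ell\ge24\varepsilon^2n,\qquad
 16\,h^{2-2/p}\ell^2\le\varepsilon V .
\end{equation}

Let $G$ be a tree with a center $o$ and $M$ legs of $\ell$ edges each. Each leg
has $\ell-1$ inner vertices and a tip. Define a symmetric probability measure
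$\mu$ on $G^2$ as follows. Each ordered pair of neighbors has mass
$\varepsilon/(2\ell M)$, the loop at each tip has mass $h/M$, and the loop at
$o$ has mass $1-\varepsilon-h$. This determines $\pi$ and a reversible kernel
$K$. Take an update function that only makes transitions of positive
probability.

We first check the variance bound. Let $f$ be centered, and solve $(I-P)g=f$
with $g(o)=0$. On each leg, $g^2$ is at most $\ell$ times the sum of
$(\nabla g)^2$ over the edges of that leg. Each leg without $o$ has mass at
most $2h/M$. Hence
\[
 \|g\|_2^2\le\frac{2h\ell}M\sum_{\text{edges}}(\nabla g)^2
 =\frac{4h\ell^2}\varepsilon\,\ip fg .
\]
Since $g$ is supported on a set of mass at most $2h$, H\"older's inequality
gives $\ip fg^2\le(2h)^{1-2/p}\|f\|_p^2\|g\|_2^2$. By \eqref{eq:par},
\[
 \var(f)\le2\ip fg\le\frac{16\,h^{2-2/p}\ell^2}\varepsilon\,\|f\|_p^2
 \le V\|f\|_p^2 .
\]

Place $G$ on the first coordinate axis, with all inner vertices first, then the
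tips, and then $o$. Suppose that $D^*_{\mathscr B,\pi}(S_n)<\varepsilon$. The
inner vertices form an anchored box of mass at most $\varepsilon$, so they are
visited fewer than $2\varepsilon n$ times in total. The set of all tips, and
each single tip, is a difference of two anchored boxes. So the tips are visited
more than $(h-2\varepsilon)n\ge hn/2$ times in total. Each tip has mass at most
$\varepsilon$ and is thus visited fewer than $3\varepsilon n$ times.

It follows that more than $h/(6\varepsilon)\ge2$ different tips occur in $S_n$.
The trajectory then contains every inner vertex of their legs. By
\eqref{eq:par}, the number of these vertices exceeds
\[
 \frac h{6\varepsilon}\,(\ell-1)\ge\frac{h\ell}{12\varepsilon}
 \ge2\varepsilon n ,
\]
a contradiction. Hence
$D^*_{\mathscr B,\pi}(S_n)\ge\varepsilon\ge12^{-6}\min\{1,r_p(n,V)\}$.
\end{proof}

\section{Concluding remarks}

For $\nu=\pi$ we have $t_\nu\le\sqrt V\le nr_p(n,V)$ whenever $n\ge\sqrt V$. So
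for $V\ge12^3$, Corollary~\ref{cor:boxes} and Theorem~\ref{thm:lower} determine
the discrepancy of the best driver sequence for the worst chain, up to a factor
of order $(\log2n)^{d+1}$. We have not determined the optimal power of the
logarithm.

As in \cite{DR}, the upper bounds are existence results, and the driver
sequence depends on the chain. Our trajectories retrace their own steps, which
reversibility always permits, so they need not resemble typical random
trajectories. It remains open whether such driver sequences can be computed
efficiently from the update function alone.

\begin{thebibliography}{99}\small

\bibitem{ABN} C.~Aistleitner, D.~Bilyk and A.~Nikolov, Tusn\'ady's problem, the
transference principle, and non-uniform QMC sampling, in \emph{Monte Carlo and
Quasi-Monte Carlo Methods 2016}, Springer, 2018, 169--180.

\bibitem{AM} N.~Alon and V.~D.~Milman, $\lambda_1$, isoperimetric inequalities
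for graphs, and superconcentrators, \emph{J. Combin. Theory Ser. B} 38 (1985),
73--88.

\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J.~Vollmer and A.~Doucet, The bouncy
particle sampler: a nonreversible rejection-free Markov chain Monte Carlo
method, \emph{J. Amer. Statist. Assoc.} 113 (2018), 855--867.

\bibitem{CLP} F.~Chen, L.~Lov\'asz and I.~Pak, Lifting Markov chains to speed
up mixing, \emph{Proc. STOC} 1999, 275--281.

\bibitem{Ch} S.~Chen, \emph{Consistency and convergence rate of Markov chain
quasi Monte Carlo with examples}, PhD thesis, Stanford University, 2011.

\bibitem{CDO} S.~Chen, J.~Dick and A.~B.~Owen, Consistency of Markov chain
quasi-Monte Carlo on continuous state spaces, \emph{Ann. Statist.} 39 (2011),
673--701.

\bibitem{DHN} P.~Diaconis, S.~Holmes and R.~M.~Neal, Analysis of a
nonreversible Markov chain sampler, \emph{Ann. Appl. Probab.} 10 (2000),
726--752.

\bibitem{DR} J.~Dick and D.~Rudolf, Discrepancy estimates for variance bounding
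Markov chain quasi-Monte Carlo, \emph{Electron. J. Probab.} 19 (2014), no.~105.

\bibitem{DRZ} J.~Dick, D.~Rudolf and H.~Zhu, Discrepancy bounds for uniformly
ergodic Markov chain quasi-Monte Carlo, \emph{Ann. Appl. Probab.} 26 (2016),
3178--3205.

\bibitem{DA} Q.~Ding and V.~Anantharam, True self-avoiding walk for
accelerating Markov-chain Monte Carlo integration, arXiv:2605.30532.

\bibitem{DFGR} R.~Dwivedi, O.~N.~Feldheim, O.~Gurel-Gurevich and A.~Ramdas, The
power of online thinning in reducing discrepancy, \emph{Probab. Theory Related
Fields} 174 (2019), 103--131.

\bibitem{EL} A.~Eberle and F.~L\"orler, Convergence rates of self-repellent
random walks, their local time and Event Chain Monte Carlo, arXiv:2511.23453.

\bibitem{HP} A.~E.~Holroyd and J.~Propp, Rotor walks and Markov chains,
\emph{Contemp. Math.} 520 (2010), 105--126.

\bibitem{Ka} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed.,
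Springer, 2002.

\bibitem{KV} C.~Kipnis and S.~R.~S.~Varadhan, Central limit theorem for
additive functionals of reversible Markov processes and applications to simple
exclusions, \emph{Comm. Math. Phys.} 104 (1986), 1--19.

\bibitem{KRR} J.~Kulkarni, V.~Reis and T.~Rothvoss, Optimal online discrepancy
minimization, \emph{Proc. STOC} 2024; arXiv:2308.01406.

\bibitem{LSS} Y.~P.~Liu, A.~Sah and M.~Sawhney, A Gaussian fixed point random
walk, \emph{Proc. ITCS} 2022.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi, Discrepancy of
set-systems and matrices, \emph{European J. Combin.} 7 (1986), 151--160.

\bibitem{MNT} J.~Matou\v sek, A.~Nikolov and K.~Talwar, Factorization norms and
hereditary discrepancy, \emph{Int. Math. Res. Not.} 2020, 751--780.

\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti, Geometric bounds on the fastest
mixing Markov chain, \emph{Probab. Theory Related Fields} 188 (2024),
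1017--1062.

\bibitem{RR} G.~O.~Roberts and J.~S.~Rosenthal, Variance bounding Markov
chains, \emph{Ann. Appl. Probab.} 18 (2008), 1201--1214.

\bibitem{SV1} G.~Smirnov and R.~Vershynin, Discrepancy and Fisher information,
arXiv:2605.13107.

\bibitem{SV2} G.~Smirnov and R.~Vershynin, Random sets are close to
low-discrepancy sets, arXiv:2607.12263.

\end{thebibliography}
\end{document}
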